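# On the Vanishing-Ridge Limit of ℓ₀-Constrained Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ₀-constrained inverse covariance problem is often solved by adding a ridge term and driving its weight λ to zero. With m samples and a budget of k ≥ m(m+1)/2 edges, the limiting problem has no solution. We determine what the ridge path does instead. For generic data, we find the exact rate at which the optimal value diverges. In high dimensions, we show that the ridge term acts as an ℓ₀ penalty. Overfitting has a fixed cost of m²/2 edges, and every further edge spent on it lowers the objective by log(1/λ)/(2m). The optimal value is given to leading order by the population problem with this price on edges. When the true graph is a forest and m² is small relative to the dimension, a true edge with correlation ρ is lost at the sharp threshold λ = (1−ρ²)^{2m(1+o(1))}.

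**Summary of Contribution:** We describe the global minimizers along the ridge homotopy when its usual compactness assumption fails, and we identify where the homotopy starts to discard the true graph.

**Keywords:** ℓ₀-constrained • inverse covariance • homotopy • rigidity • sharp threshold

## 1. Introduction

Let $y_1,\dots,y_m$ be independent samples from $\mathcal N(0,\Sigma)$ in $\mathbb R^n$, where $2\le m<n$. Let $Y$ be the $m\times n$ matrix with these rows, and put $S=Y^TY/m$. The *graph* of a symmetric matrix $X$ has an edge for each nonzero entry above the diagonal, and $e(X)$ counts these edges. The ℓ₀-constrained estimator of $\Sigma^{-1}$ solves

$$\min\{f_0(X)=\operatorname{tr}(SX)-\log\det X\ :\ X\succ0,\ e(X)\le k\}.\tag{1}$$

Equivalently, $X$ has at most $\kappa=n+2k$ nonzeros. The ridge-regularized version is

$$v(\lambda)=\min\Big\{f_\lambda(X)=f_0(X)+\frac\lambda2\|X\|_F^2\ :\ X\succ0,\ e(X)\le k\Big\}.\tag{2}$$

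Bertsimas et al. (2020) solve (2) to certified global optimality as a proxy for (1). Phan and Menickelly (2020) follow local solutions of (2) as $\lambda\to0$. They prove that the accumulation points are stationary for (1), provided that (1) has a compact level set.

This assumption fails once $k\ge\binom{m+1}2$. Any $m+1$ columns of $Y$ satisfy a linear relation $Yz=0$, and then $f_0(I+tzz^T)\to-\infty$. For example, the Hereditary data have 1,869 variables and 22 samples (Li and Toh 2010). Hence (1) is unbounded for $\kappa\ge2{,}375$, which covers six of the seven budgets that Phan and Menickelly test on these data. We therefore ask: *when (1) has no solution, where does the homotopy go, and how long does it retain the true graph?*

The closest earlier work concerns existence. For a fixed graph, see Buhl (1993), Uhler (2012), and Gross and Sullivant (2018). Bernstein et al. (2024) characterize nonexistence through positive semidefinite equilibrium stresses, and Carter (2025) treats penalized likelihoods. Recovery guarantees such as those of Rothman et al. (2008) and Ravikumar et al. (2011) concern the ℓ₁ model. To our knowledge, neither the rate of divergence of (2) nor its effect on the selected graph has been determined.

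We give two answers. For fixed generic data, Theorem 1 shows that

$$v(\lambda)=-\frac r2\log\frac1\lambda+O(1),\qquad r=\min\Big\{n-m,\ \Big\lfloor\frac{k-\binom m2-1}{m-1}\Big\rfloor_+\Big\}.\tag{3}$$

Our main result, Theorem 2, describes the approach to this limit. Let $F(j)$ be the optimal value of (1) with $\Sigma$ in place of $S$ and a budget of $j$ edges. Suppose that $\Sigma$ is well conditioned, $k=O(n)$, and $m\gg\log n$. Then, uniformly in $\lambda\le n^{-2}$,

$$v(\lambda)=\min_{0\le j\le k}\Big\{F(j)-\tau\Big(k-j-\frac{m^2}2\Big)_+\Big\}+o\big(n(1+\tau)\big),\qquad\tau=\frac{\log(1/\lambda)}{2m}.\tag{4}$$

The minimizers divide their budget in the same way. One part fits the population, and the other overfits a vanishing fraction of the variables.

Section 2 collects elementary facts. Sections 3 and 4 prove (3) and (4). Section 5 derives thresholds for the loss of true edges, and Section 6 discusses the scope of the results.

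### 1.1. Notation

We write $X_A$ for the principal submatrix on an index set $A$, and $X_{\cdot A}$ for the columns in $A$. The norm $\|\cdot\|$ is Euclidean or spectral, and $x_+=\max(x,0)$. For a graph $G$ with $e(G)$ edges, $\mathcal L_G$ is the space of symmetric matrices supported on $G$ and the diagonal. The orthogonal projection onto $\mathcal L_G$ is $P_G$. Any global minimizer of (2) is denoted by $X_\lambda$; one exists by coercivity. Finally, for $s\ge1$,

$$k_s=\binom m2+(m-1)s+1.$$

## 2. Preliminary Results

The following assumption holds almost surely, and we make it throughout.

**Assumption 1.** *The matrix $Y$ is generic: its entries are algebraically independent over $\mathbb Q$.*

In particular, every nonzero vector in $\ker Y$ has at least $m+1$ nonzero entries.

The feasible set of (2) is a cone. Differentiating $f_\lambda(tX_\lambda)$ at $t=1$ gives $\operatorname{tr}(SX_\lambda)+\lambda\|X_\lambda\|_F^2=n$. Therefore

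$$\operatorname{tr}(SX_\lambda)\le n,\qquad\|X_\lambda\|\le\sqrt{n/\lambda}.\tag{5}$$

If $X\succeq0$ is indexed by a disjoint union $A\cup B$, the triangle inequality for the seminorm $M\mapsto\|MX^{1/2}\|_F$ gives

$$\operatorname{tr}(S_BX_B)^{1/2}\le\operatorname{tr}(S_{A\cup B}X)^{1/2}+\operatorname{tr}(S_AX_A)^{1/2}.\tag{6}$$

We also need a fact due to Connelly (2005), whose short proof we recall.

**Lemma 1.** *Place the vertices of a graph of minimum degree at least $d$ at generic points $p_i\in\mathbb R^d$. If $A$ is symmetric and $(p_i-p_j)^TA(p_i-p_j)=0$ on every edge, then $A=0$.*

**Proof.** The conclusion is the nonvanishing of a minor, so it suffices to find one placement that satisfies it. The case $d=1$ is clear. For $d>1$, put one vertex at the unit vector $\mathbf e_d$ and the others generically in the hyperplane $x_d=0$. By induction, the form vanishes on this hyperplane, so $x^TAx=x_d\,b^Tx$ for some $b$. The first vertex has $d$ linearly independent edge directions with $x_d\ne0$. Hence $b=0$. □

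## 3. The Limit of the Homotopy for Fixed Data

### 3.1. Sparse Directions of Unboundedness

We first construct directions of high rank with few edges. The graph is a cycle joined to a clique on $m-2$ vertices. For $m=3,4$, it is the graph of the minimal universally rigid frameworks of Kelly and Micheletti (2014). We need every $m$, together with an explicit matrix.

**Lemma 2.** *For $1\le s\le n-m$, there is a matrix $Z_s\succeq0$ of rank $s$ with $YZ_s=0$, $\|Z_s\|_F=1$, and $e(Z_s)\le k_s$.*

**Proof.** Call the first $m-2$ indices hubs. For every other index $i$, let $a_i$ be the unique vector that is orthogonal to $y_1,\dots,y_{m-2}$ and agrees with $\mathbf e_i$ outside the hubs. Put

$$c_i=a_i^Ty_{m-1},\qquad u_i=a_i/c_i,\qquad t_i=u_i^Ty_m.$$

By genericity, the $c_i$ are nonzero and the $t_i$ are distinct. Choose $s+2$ nonhub indices and relabel them so that $t_0<\dots<t_{s+1}$. Define $Z$ by

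$$x^TZx=\sum_{i=0}^s\frac{\big((u_{i+1}-u_i)^Tx\big)^2}{t_{i+1}-t_i}-\frac{\big((u_{s+1}-u_0)^Tx\big)^2}{t_{s+1}-t_0}.\tag{7}$$

By the Cauchy–Schwarz inequality, this form is nonnegative. It vanishes exactly when $u_i^Tx$ is an affine function of $t_i$. Every row of $Y$ has this property, so $YZ=0$. The $u_i$ are linearly independent, so $Z$ has rank $s$.

Each edge of $Z$ meets a hub or lies on the cycle $0,1,\dots,s+1,0$. There are $\binom{m-2}2+(m-1)(s+2)=k_s$ such pairs. Take $Z_s=Z/\|Z\|_F$. □

### 3.2. The Rate of Divergence

A *completion* of $S$ on $G$ is a matrix $W\succeq0$ with $P_GW=P_GS$. The completions form a convex set containing $S$. Hence the kernel of a completion $W_G$ of maximum rank lies in the kernel of every completion. Let $\nu(G)\le n-m$ be the dimension of this kernel.

The next proof adapts Connelly's (2005) observation that the flexes of a generic framework preserve its stresses.

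**Lemma 3.** *If $\nu=\nu(G)\ge1$, then $e(G)\ge k_\nu$.*

**Proof.** Let $N=\ker W_G$ and $\psi(Y')=P_G(Y'^TY')/m$. Let $\Psi$ be the derivative of $\psi$ at $Y$.

If $\Psi$ were onto $\mathcal L_G$, then $P_G(S-\epsilon I)=\psi(Y')$ for some $Y'$ and $\epsilon>0$. The matrix $Y'^TY'/m+\epsilon I$ would be a positive definite completion. Thus $\operatorname{rank}\Psi\le n+e(G)-1$.

A nonzero $U\in\mathcal L_G$ orthogonal to the range of $\Psi$ satisfies $YU=0$. Its nonzero columns therefore index a subgraph of $G$ of minimum degree at least $m$.

By genericity, $\psi$ has constant rank near $Y$, so $\ker\Psi$ is the tangent space to the fiber through $Y$. Every $Y'$ in this fiber gives a completion and hence annihilates $N$. Thus $\ker\Psi$ lies in $\mathcal V=\{\dot Y:\dot YN=0\}$, which has codimension $m\nu$. It follows that

$$\operatorname{rank}\Psi=m\nu+\dim\Psi(\mathcal V).$$

For symmetric $A$ of order $m-1$ and $z\in N^\perp$, consider $\dot Y=(0\oplus A)Y+\mathbf e_1z^T\in\mathcal V$. Write column $i$ of $Y$ as $Y_{1i}(1,p_i)$. If $\Psi\dot Y=0$, then

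$$2p_i^TAp_j+z_i/Y_{1i}+z_j/Y_{1j}=0$$

for $i=j$ and for every edge $ij$. Eliminating $z$ gives $(p_i-p_j)^TA(p_i-p_j)=0$ on every edge. Lemma 1, applied to the subgraph found above, gives $A=0$, and then $z=0$.

Hence $\dim\Psi(\mathcal V)\ge\binom m2+n-\nu$. Comparing the two bounds on $\operatorname{rank}\Psi$ proves the lemma. □

**Theorem 1.** *Fix $Y$ and $k$, and define $r$ by (3). As $\lambda\to0$:*

*i. $v(\lambda)=-\frac r2\log(1/\lambda)+O(1)$.*

*ii. Exactly $r$ eigenvalues of $X_\lambda$ are of order $\lambda^{-1/2}$. The others stay bounded away from zero and infinity.*

*iii. If $1\le r<n-m$, every accumulation point $Z$ of $\sqrt\lambda X_\lambda$ has at least $k-m+2$ edges and at most $2k/m$ nonzero columns.*

**Proof.** The number $r$ is the largest $s\le n-m$ with $k_s\le k$, or zero if there is none. Put $Z_0=0$. Evaluating $f_\lambda$ at $I+\lambda^{-1/2}Z_r$ gives

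$$-\log\det X_\lambda\le v(\lambda)\le-\tfrac r2\log(1/\lambda)+O(1).\tag{8}$$

By Lemma 3, each of the finitely many graphs with at most $k$ edges has $\nu(G)\le r$. For the graph $G$ of $X_\lambda$, we have $\operatorname{tr}(W_GX_\lambda)=\operatorname{tr}(SX_\lambda)\le n$. Thus all but the $r$ largest eigenvalues of $X_\lambda$ are $O(1)$. By (5), the largest $r$ are $O(\lambda^{-1/2})$. Inequality (8) forces every eigenvalue to be within a constant factor of its upper bound. This proves (i) and (ii).

In (iii), $Z\succeq0$ has rank $r$ and $\operatorname{tr}(SZ)=0$. For its graph $G$, we get $\operatorname{tr}(W_GZ)=0$, so $\nu(G)\ge r$. Lemma 3 gives $e(Z)\ge k_r=k_{r+1}-(m-1)\ge k-m+2$. Since $YZ=0$, each nonzero column has degree at least $m$, which bounds their number by $2k/m$. □

The condition $r=0$ reads $k<\binom{m+1}2$. This existence threshold also follows from Gross and Sullivant (2018). The new content of the theorem is the case $r\ge1$.

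## 4. High-Dimensional Analysis

The constants in Theorem 1 depend on $Y$, so the theorem does not say when divergence takes over. To answer this, we let $n\to\infty$, with $m$, $k$, and $\Sigma$ depending on $n$.

**Assumption 2.** *For constants $\beta,K\ge1$, we have $\beta^{-1}I\preceq\Sigma\preceq\beta I$ and $k\le Kn$. Moreover, $m<n$ and $m/\log n\to\infty$.*

We do not assume that $\Sigma^{-1}$ is sparse. "With high probability" means with probability tending to one. Constants $C$ may depend on $\beta$, $K$, and fixed auxiliary parameters. By Bernstein's inequality, with high probability,

$$\max_{i,j}|S_{ij}-\Sigma_{ij}|\le\delta_n=C\sqrt{(\log n)/m}.\tag{9}$$

We work on this event and take $n$ large. In particular, $S_{ii}\le2\beta$ for all $i$.

### 4.1. The Gain from Overfitting

**Lemma 4.** *With high probability, all nonzero eigenvalues of all the matrices $Z_s$ in Lemma 2 are at least $n^{-C}$.*

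**Proof.** The leading block of $Y$ of order $m-2$ is a standard Gaussian matrix times a well-conditioned matrix. Each row of the inverse of a standard Gaussian matrix has norm distributed as $1/|\mathcal N(0,1)|$. Hence $1\le\|a_i\|\le n^C$ for all $i$ with high probability.

The modulus of a centered Gaussian variable is within a factor $n^3$ of its standard deviation, except with probability $O(n^{-3})$. Apply this to each $c_i$, conditionally on the first $m-2$ samples. Then apply it to each $t_i-t_j=(u_i-u_j)^Ty_m$, conditionally on the first $m-1$ samples, noting that $\|u_i-u_j\|\ge1/|c_i|$. With high probability, all $|c_i|$ and $|t_i-t_j|$ lie in $[n^{-C},n^C]$. The matrix in (7) then satisfies $\|Z\|_F\le n^C$.

Let $x$ be supported on the relabeled indices $1,\dots,s$. Then $u_0^Tx=u_{s+1}^Tx=0$, and the Cauchy–Schwarz inequality gives

$$x^TZx\ge\frac{\max_i(x_i/c_i)^2}{t_{s+1}-t_0}\ge n^{-C}\|x\|^2.$$

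These vectors form a subspace of dimension $s=\operatorname{rank}Z$, which proves the claim. □

To show that no other graph overfits more efficiently, we need a covering bound. Let $\mathcal L$ be a $d$-dimensional space of symmetric matrices of order at most $n$, with orthogonal projection $P$. For $Z\succ0$, define the positive definite operator

$$\mathcal M_Z:\mathcal L\to\mathcal L,\qquad\mathcal M_ZU=P(Z^{-1}UZ^{-1}).$$

Note that $Z'\preceq cZ$ implies $\mathcal M_{Z'}\succeq c^{-2}\mathcal M_Z$.

The exponent $d/2$ below is familiar from convex approximation (Dudley 1974, Bronshtein and Ivanov 1975, Arya et al. 2023), and the proof uses the parametrization of Minty (1962). The determinant weights will produce the fixed cost $m^2/2$ in (4).

**Lemma 5.** *For $\Lambda\ge1$, the set $\mathcal K=\{Z\in\mathcal L:I\preceq Z\preceq\Lambda I\}$ has a finite subset $\mathcal C$ such that every $Z\in\mathcal K$ satisfies $Z/2\preceq Z'\preceq2Z$ for some $Z'\in\mathcal C$, and*

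$$\sum_{Z'\in\mathcal C}\det(I+\Lambda\mathcal M_{Z'})^{1/2}\le(16\sqrt{n\Lambda})^d.\tag{10}$$

**Proof.** For $Z\in\mathcal K$, let $E_Z=\{Z+U:U\in\mathcal L,\ \langle U,\mathcal M_ZU\rangle\le1/9\}$. Every $V\in E_Z$ satisfies $\frac23Z\preceq V\preceq\frac43Z$.

The map $\Phi(V)=\Lambda^{-1/2}V-\Lambda^{1/2}P(V^{-1})$ is the gradient of a strictly convex function on the positive definite part of $\mathcal L$. It is therefore injective. It sends each $E_Z$ into the ball of radius $3\sqrt{n\Lambda}$ about zero, and its derivative is $\Lambda^{-1/2}I+\Lambda^{1/2}\mathcal M_V$.

Let $\mu_i$ be the eigenvalues of $\mathcal M_Z$, and normalize volume so that the unit ball has volume one. Then $\operatorname{vol}E_Z=3^{-d}\prod_i\mu_i^{-1/2}$. Since $\mathcal M_V\succeq\frac9{16}\mathcal M_Z$ on $E_Z$,

$$\operatorname{vol}\Phi(E_Z)\ge\Big(\frac3{16}\Big)^d\prod_i\big((\Lambda\mu_i)^{-1/2}+(\Lambda\mu_i)^{1/2}\big)\ge\Big(\frac3{16}\Big)^d\det(I+\Lambda\mathcal M_Z)^{1/2}.$$

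Thus every subset of $\mathcal K$ with disjoint ellipsoids satisfies (10). Let $\mathcal C$ be a maximal such subset. Each $E_Z$ meets some $E_{Z'}$ with $Z'\in\mathcal C$, and this implies $Z/2\preceq Z'\preceq2Z$. □

**Proposition 1.** *Fix $\epsilon\in(0,1)$. With high probability, the following holds for all $H\subseteq\{1,\dots,n\}$ and all $\Lambda\ge1$. If $Z$ is indexed by $H$, with $e(Z)\le k$, $I\preceq Z\preceq\Lambda I$, and $\operatorname{tr}(S_HZ)\le n$, then*

$$\log\det Z\le\Big[\Big(e(Z)-\frac{m^2}2\Big)_++|H|+\epsilon n\Big]\frac{\log\Lambda}m+2\operatorname{tr}(S_HZ)+|H|\log(2\beta)+\epsilon n.$$

**Proof.** We begin with a weighted union bound in the manner of Barron and Cover (1991). For fixed $Z'\succeq0$,

$$\mathbb E\exp\big(-\tfrac m2\operatorname{tr}(S_HZ')\big)=\det(I+\Sigma_HZ')^{-m/2}.$$

There are at most $2^nn^{2k}$ choices of $H$ and a graph $G$ on $H$ with at most $k$ edges. For each choice and each $\Lambda\in\{2,4,8,\dots\}$, apply Lemma 5 to $\mathcal L_G$, whose dimension is $d=|H|+e(G)$. By Markov's inequality, with probability at least $1-1/n$, all these sets $\mathcal C$ satisfy

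$$\sum_{Z'\in\mathcal C}\det(I+\Lambda\mathcal M_{Z'})^{1/2}\det(I+\Sigma_HZ')^{m/2}e^{-m\operatorname{tr}(S_HZ')/2}\le(16\sqrt{n\Lambda})^d\,\Lambda\,2^nn^{2k+1}.$$

Given $Z$, take its graph $G$, round $\Lambda$ up to one of these powers of two, and choose $Z'$ as in Lemma 5. We have $\det(I+\Sigma_HZ')\ge(2\beta)^{-|H|}\det Z$ and $\mathcal M_{Z'}\succeq\mathcal M_Z/4$. Taking logarithms gives, whenever $I\preceq Z\preceq\Lambda I$,

$$m\big[\log\det Z-2\operatorname{tr}(S_HZ)-|H|\log(2\beta)\big]\le(d+2)\log\Lambda-\log\det(I+\Lambda\mathcal M_Z)+Cn\log n.\tag{11}$$

If $m^2\le\epsilon n$, the proposition follows by dropping the determinant on the right. Assume from now on that $m^2>\epsilon n$, and put $\eta=\epsilon/(12K)$.

With high probability,

$$x^TSx\ge\phi\|x\|^2\quad\text{whenever }\|x\|_0\le(1-\eta)m,\qquad\text{where }\phi=n^{-2-4/\eta}/\beta.\tag{12}$$

To see this, take at most $(1-\eta)m$ columns of $Y$. The squared distance from one of them to the span of the others is at least $\beta^{-1}$ times a $\chi^2$ variable with at least $\eta m$ degrees of freedom. That variable is below $n^{-4/\eta}$ with probability at most $n^{-2m}$. There are at most $n^m$ choices, so with high probability $\|Yx\|^2\ge\beta^{-1}n^{-4/\eta}\max_ix_i^2$ for all such $x$. This gives (12).

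Set $H_0=H$. Let $H_{s+1}$ index the columns of $Z_{H_s}$ with more than $(1-\eta)m$ nonzeros. Let $l\ge1$ be the first index with $|H_l\setminus H_{l+1}|\le\eta m$. Since $|H_1|\le2(n+2k)/m$ and $m^2>\epsilon n$, we have $l\le C$.

**Case 1** ($H_{l+1}=\emptyset$). Put $T_s=\operatorname{tr}(S_{H_s}Z_{H_s})$, so that $T_0\le n$. For $i\in H_s\setminus H_{s+1}$, let $z$ be column $i$ of $Z_{H_s}$. Since $Z_{H_s}\succeq zz^T/Z_{ii}$, (12) gives $Z_{ii}\le T_s/\phi$. Inequality (6) then gives $T_{s+1}\le n^CT_s$.

All indices are removed in a bounded number of rounds, so $\operatorname{tr}Z\le n^C$. We may therefore apply (11) with $n^C$ in place of $\Lambda$. Its right side is then at most $Cn\log n=o(mn)$, which suffices.

**Case 2** ($H_{l+1}\ne\emptyset$). The graph on $H_{l+1}$ has minimum degree at least $p=\lfloor(1-2\eta)m\rfloor$. Choose distinct vertices $i_1,\dots,i_p$ in it. For each $s$, choose a set $J_s$ of $p-s$ neighbors of $i_s$ outside $\{i_1,\dots,i_s\}$. This gives $q=\binom p2$ distinct edges $\{i_s,j\}$, which we list by increasing $s$. The corresponding matrices $U_{sj}=(\mathbf e_{i_s}\mathbf e_j^T+\mathbf e_j\mathbf e_{i_s}^T)/\sqrt2$ are orthonormal.

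Let $B=Y_{\cdot H}/\sqrt m$, with columns $b_i$. The bound $\operatorname{tr}(S_HZ)\le n$ implies $Z^{-1}\succeq S_H/n$. Hence

$$\langle U,\mathcal M_ZU\rangle\ge n^{-2}\|BUB^T\|_F^2.$$

Fix $s$ and $j\in J_s$. By (12), the $p$ columns indexed by $\{i_1,\dots,i_s\}\cup J_s$ have a dual basis with norms at most $\phi^{-1/2}$. Let $w,w'$ be the vectors dual to $b_{i_s},b_j$. The functional $M\mapsto w^TMw'$ has norm at most $1/\phi$. It equals $1/\sqrt2$ on $BU_{sj}B^T$ and vanishes on the images of all earlier matrices in the list.

Each image is therefore at distance at least $\phi/\sqrt2$ from the span of the earlier ones. Their Gram determinant is at least $(\phi^2/2)^q$. By eigenvalue interlacing and $q\le k$,

$$\log\det(I+\Lambda\mathcal M_Z)\ge q\log\frac{\Lambda\phi^2}{2n^2}\ge q\log\Lambda-Cn\log n.$$

For large $n$, we have $q-2\ge(\frac12-3\eta)m^2\ge m^2/4$. Thus $m^2\le4Kn$, and so $q-2\ge m^2/2-\epsilon n$. Substituting in (11) completes the proof. □

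### 4.2. Separating Signal from Overfitting

The next lemma shows that overfitting is confined to few variables.

**Lemma 6.** *Fix $\epsilon\in(0,1/2)$. On the event (9), for large $n$, every feasible $X$ with $\operatorname{tr}(SX)\le n$ admits a partition $L\cup H$ of the indices such that*

$$|H|\le\epsilon n,\qquad\operatorname{tr}(\Sigma_LX_L)\le\operatorname{tr}(SX)+\epsilon n,\qquad\operatorname{tr}(S_HX_H)\le6n.$$

**Proof.** Let $x_i$ be column $i$ of $X$, and put $s_i=\|x_i\|_0$. For a constant $b\ge1$, let $L(b)=\{i:\|x_i\|_1\le b\}$, with complement $H(b)$. Note that $\|X_{L(b)}\|\le b$.

*Step 1: few columns are large.* The inequalities $2|X_{ij}u_iu_j|\le X_{ii}u_i^2+X_{jj}u_j^2$ give $X\preceq D=\operatorname{diag}(s_iX_{ii})$. Hence $XD^{-1}X\preceq X$.

Put $t=b^{1/3}$. If $s_i\le t$, then (9) gives $x_i^TSx_i\ge\|x_i\|^2/(2\beta)$. In addition, $\|x_i\|^2/X_{ii}\ge\|x_i\|\ge\|x_i\|_1/\sqrt t$. Therefore

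$$n\ge\sum_i\frac{x_i^TSx_i}{s_iX_{ii}}\ge\frac1{2\beta t^{3/2}}\sum_{i:\,s_i\le t}\|x_i\|_1.$$

At most $(n+2k)/t$ indices have $s_i>t$. Consequently,

$$|H(b)|\le C_0\,nb^{-1/3},\qquad C_0=1+2K+2\beta.\tag{13}$$

*Step 2: passing from $S$ to $\Sigma$.* Write $L=L(b)$ and $H=H(b)$. For a positive integer $q$, define

$$\tilde X=X_{\cdot L}\Big(\frac1b\sum_{l=0}^{q-1}(I-X_L/b)^l\Big)X_{\cdot L}^T.$$

The middle factor lies between $0$ and $X_L^{-1}$, so $0\preceq\tilde X\preceq X$. The absolute row sums of $I-X_L/b$ are at most two, so $\sum_{i,j}|\tilde X_{ij}|\le2^qbn$. Moreover,

$$\tilde X_L=X_L-X_L(I-X_L/b)^q\succeq X_L-(b/q)I.$$

Let $\Sigma_{L|H}$ be the Schur complement of $\Sigma_H$ in $\Sigma$. Its eigenvalues lie in $[\beta^{-1},\beta]$, and $\Sigma\succeq\Sigma_{L|H}\oplus0$. Hence

$$\operatorname{tr}(SX)\ge\operatorname{tr}(\Sigma\tilde X)-2^qbn\delta_n\ge\operatorname{tr}(\Sigma_{L|H}X_L)-\beta bn/q-2^qbn\delta_n.$$

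Letting $q\to\infty$ slowly, we obtain, for fixed $b$ and uniformly in $X$,

$$\operatorname{tr}(\Sigma_{L|H}X_L)\le\operatorname{tr}(SX)+o(n),\qquad\text{and hence}\qquad\operatorname{tr}X_{L(b)}\le2\beta n.\tag{14}$$

*Step 3: choosing $b$.* Fix large constants $b_0$ and $J$, and put $b_{l+1}=b_l^6$. By (14), there is an $l<J$ for which $M=L(b_{l+1})\setminus L(b_l)$ satisfies $\operatorname{tr}X_M\le2\beta n/J$. Take $L=L(b_{l+1})$ and $H=H(b_{l+1})$.

The matrix $E=\Sigma_L-\Sigma_{L|H}$ satisfies $0\preceq E\preceq\beta I$ and has rank at most $|H|$. Since $X_L\preceq2(X_{L(b_l)}\oplus X_M)$, (13) gives

$$\operatorname{tr}(EX_L)\le2\beta b_l|H|+2\beta\operatorname{tr}X_M\le2\beta C_0n/b_0+4\beta^2n/J.$$

For large enough $b_0$ and $J$, this bound, (13), and (14) give the first two claims. Finally, $\operatorname{tr}(S_LX_L)\le\operatorname{tr}(\Sigma_LX_L)+b_Jn\delta_n\le2n$. The third claim follows from (6). □

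### 4.3. The Optimal Value Along the Homotopy

Define the population objective and its priced version by

$$R(X)=\operatorname{tr}(\Sigma X)-\log\det X,\qquad Q_\tau(X)=R(X)-\tau\big(k-e(X)-m^2/2\big)_+.$$

Let $V(\tau)$ be the minimum of $Q_\tau$ over feasible $X$. This is the minimum displayed in (4).

**Theorem 2.** *Under Assumption 2, there is a sequence $\epsilon_n\to0$ such that, with high probability, the following holds simultaneously for all $\lambda\in(0,n^{-2}]$. Put $\tau=\log(1/\lambda)/(2m)$ and $\Delta=\epsilon_nn(1+\tau)$.*

*i. $|v(\lambda)-V(\tau)|\le\Delta$.*

*ii. Every global minimizer $X$ of (2) admits a partition $L\cup H$ with $|H|\le\epsilon_nn$ such that $X^\circ=X_L\oplus I_H$ satisfies $Q_\tau(X^\circ)\le V(\tau)+\Delta$.*

*iii. The edges inside $H$ account for the gain from the remaining budget:*

$$\tau\big(e(X_H)-m^2/2\big)_+\ge\tau\big(k-e(X^\circ)-m^2/2\big)_+-\Delta.$$

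**Proof.** *Upper bound.* Let $X^{(j)}$ attain $F(j)$. Scaling gives $\operatorname{tr}(\Sigma X^{(j)})=n$, so $\|X^{(j)}\|_F\le\beta n$. The quantity $\operatorname{tr}(SX^{(j)})$ is a combination of $n$ variables $\chi_m^2/m$, with positive weights that sum to $n$. A union bound over these $n(k+1)$ variables shows that, with high probability, $f_0(X^{(j)})\le F(j)+o(n)$ uniformly in $j$.

Put $u=(k-j-m^2/2)_+$ and $s=\lfloor u/m\rfloor$. If $u>0$, then $m\le\sqrt{2Kn}$. Hence $sm\ge u-\sqrt{2Kn}$ in all cases. If $s\ge1$, then also $s\le n-m$ and $k_s\le k-j$. Thus $X=X^{(j)}+\lambda^{-1/2}Z_s$ is feasible, where again $Z_0=0$.

We have $\operatorname{tr}(SX)=\operatorname{tr}(SX^{(j)})$ and $\frac\lambda2\|X\|_F^2\le\beta^2+1$. By Lemma 4,

$$\log\det X-\log\det X^{(j)}\ge\log\det\Big(I+\frac{Z_s}{\beta n\sqrt\lambda}\Big)\ge sm\tau-Cs\log n.$$

Here $s\log n\le Kn(\log n)/m=o(n)$. Minimizing over $j$ gives

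$$v(\lambda)\le V(\tau)+o\big(n(1+\tau)\big).\tag{15}$$

*Lower bound.* Fix a small $\epsilon>0$, and let $X$ be a global minimizer. By (5), Lemma 6 applies. For its partition, put $Z=I+\epsilon X_H$. Then

$$\operatorname{tr}(S_HZ)\le(2\beta+6)\epsilon n\le n,\qquad Z\preceq\Lambda I\quad\text{with }\Lambda=2\sqrt{n/\lambda}.$$

Since $(\log\Lambda)/m=\tau+o(1)$, Proposition 1 yields

$$\log\det X_H\le\log\det Z+|H|\log(1/\epsilon)\le\tau\big(e(X_H)-m^2/2\big)_++\Delta_\epsilon.$$

Here $\Delta_\epsilon=C_1\epsilon\log(1/\epsilon)\,n(1+\tau)$, and $C_1$ depends only on $\beta$ and $K$. Fischer's inequality gives $\det X\le\det X_L\det X_H$. Combining it with Lemma 6 and $e(X_H)\le k-e(X^\circ)$, we obtain

$$\begin{aligned}v(\lambda)&\ge R(X^\circ)-\tau\big(e(X_H)-m^2/2\big)_+-2\Delta_\epsilon\\&\ge Q_\tau(X^\circ)-2\Delta_\epsilon\ \ge\ V(\tau)-2\Delta_\epsilon.\end{aligned}$$

By (15), each inequality in this chain has slack at most $3\Delta_\epsilon$ for large $n$. None of the events used depends on $\lambda$. Letting $\epsilon\to0$ slowly proves all three claims. □

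## 5. Recovery of the Sparsity Pattern

We keep Assumption 2 and suppose that $\Theta=\Sigma^{-1}$ is feasible. We consider a sequence $\lambda=\lambda_n\le n^{-2}$ and work on the event of Theorem 2. An edge is *selected* if it belongs to the graph of $X_\lambda$. The entropy loss is

$$\operatorname{loss}(\Sigma,X)=\operatorname{tr}(\Sigma X)-\log\det(\Sigma X)-n.$$

**Lemma 7.** *Suppose that $\beta^{-1}I\preceq W\preceq\beta I$ and $\operatorname{loss}(W,X)=o(n)$. For fixed $c>0$, only $o(n)$ entries satisfy both $|(W^{-1})_{ij}|\ge c$ and $X_{ij}=0$.*

**Proof.** For each $\delta>0$, there is a $C_\delta$ such that $|\mu-1|\le\delta+C_\delta(\mu-1-\log\mu)$ for all $\mu>0$. Applying this to the eigenvalues of $WX$ shows that $X-W^{-1}$ has nuclear norm $o(n)$.

Let $T$ contain the signs of $W^{-1}$ on the entries in question, and zeros elsewhere. It has at most $\beta^2/c^2$ nonzeros per row, so $\|T\|\le\beta^2/c^2$. Hence $c\|T\|_0\le\langle T,W^{-1}-X\rangle=o(n)$. □

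### 5.1. General Graphs

The true graph is lost on the scale $\log(1/\lambda)\asymp m$.

**Corollary 1.** *Fix $c>0$, and consider the true edges with $|\Theta_{ij}|\ge c$.*

*i. If $\log(1/\lambda)/m\to0$, all but $o(n)$ of them are selected.*

*ii. If $\log(1/\lambda)/m\to\infty$ and $k-m^2/2\ge cn$, only $o(n)$ of them are selected.*

**Proof.** In (i), Theorem 2 gives $\operatorname{loss}(\Sigma,X^\circ)=R(X^\circ)-R(\Theta)=o(n)$. Lemma 7 applies, and every edge of $X^\circ$ is selected.

In (ii), we have $V(\tau)\le F(0)-\tau(k-m^2/2)$ and $F(0)-R(X^\circ)\le2n\log\beta$. Theorem 2 therefore gives $(k-e(X^\circ)-m^2/2)_+\ge k-m^2/2-o(n)$. This forces $e(X^\circ)=o(n)$. Every other selected edge meets $H$, and each vertex meets at most $\beta^2/c^2$ of the edges considered. □

### 5.2. Forests

Suppose that the graph of $\Theta$ is a forest. For a true edge $a$ with correlation $\rho_a$, put $w_a=-\log(1-\rho_a^2)$. This is twice the mutual information used by Chow and Liu (1968). Define

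$$\Gamma=\sum_a\min(w_a,\tau)-\tau(k-m^2/2).$$

**Theorem 3.** *Suppose that $\tau$ is bounded, and fix $c>0$.*

*i. If $\Gamma\ge cn$, all but $o(n)$ true edges with $w_a\ge c$ are selected.*

*ii. If $\Gamma\le-cn$ or $m^2=o(n)$, all but $o(n)$ true edges with $w_a\ge\tau+c$ are selected, and only $o(n)$ of those with $c\le w_a\le\tau-c$ are selected.*

**Proof.** Root each tree, and order the variables so that parents precede children. Let $w_i$ be the weight of the edge from $i$ to its parent, with $w_i=0$ at roots. The variance of variable $i$ given all earlier variables is $\Sigma_{ii}e^{-w_i}$.

For feasible $X$, let $W$ be the block diagonal part of $\Sigma$ along the connected components of the graph of $X$. Write $\Sigma_{ii}e^{-g_i}$ for the variance of variable $i$ given the earlier variables of its component. Then $0\le g_i\le w_i$. Let $B$ be the set of variables that are not first in their component, so that $|B|\le e(X)$. Since $\operatorname{tr}(\Sigma X)=\operatorname{tr}(WX)$,

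$$R(X)=F(0)-\sum_{i\in B}g_i+\operatorname{loss}(W,X).$$

Also, $F(k)=R(\Theta)=F(0)-\sum_iw_i$. Put $Q'(X)=R(X)-\tau(k-e(X)-m^2/2)$. Combining these relations gives

$$Q'(X)-F(k)-\Gamma\ge\operatorname{loss}(W,X)+\sum_i\big[\mathbf 1_{i\in B}(\tau-g_i)+(w_i-\tau)_+\big].\tag{16}$$

Every term on the right is nonnegative. Both sides vanish when the components are those of the subforest $\{a:w_a>\tau\}$ and $X=W^{-1}$. Thus $\min Q'=F(k)+\Gamma$. Since $Q_\tau=\min(R,Q')$, it follows that $V(\tau)=F(k)+\min(0,\Gamma)$.

In case (i), Theorem 2 gives $R(X^\circ)\le F(k)+o(n)$. In a forest, $|\Theta_a|\ge|\rho_a|/\beta$, so Lemma 7 proves the claim.

In case (ii), Theorem 2 gives $Q'(X^\circ)\le\min Q'+o(n)$. When $m^2=o(n)$, this uses $|Q_\tau-Q'|\le\tau m^2/2$. Hence the right side of (16) is $o(n)$ for $X=X^\circ$.

If $w_i\le\tau-c$ and $X^\circ$ contains the edge from $i$ to its parent, then the $i$th term is at least $c$. There are only $o(n)$ such edges. As in Corollary 1, only $o(n)$ true edges with $w_a\ge c$ meet $H$. This proves the claim about weak edges.

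Now let $w_i\ge\tau+c$, and suppose that the parent of $i$ lies in another component. If $i\notin B$, the $i$th term is at least $c$. If $i\in B$, that term equals $w_i-g_i$. The parent has conditional variance at least $1/\beta$ given any other variables, so $e^{-g_i}\ge1-\rho^2+\rho^2/\beta^2$, where $\rho$ is the correlation of the edge. Thus $w_i-g_i\ge\log(1+c/\beta^2)$.

Consequently, all but $o(n)$ edges with $w_a\ge\tau+c$ have both ends in one component. For such an edge, $(W^{-1})_a=\Theta_a$ by the Schur complement formula, because the forest contains no other path between its ends. Since $\operatorname{loss}(W,X^\circ)=o(n)$, Lemma 7 completes the proof. □

When $m^2=o(n)$, the dividing condition $w_a>\tau$ reads $\lambda>(1-\rho_a^2)^{2m}$. The true edges are then discarded in increasing order of strength, up to $o(n)$ exceptions. When $m^2$ is comparable to $n$, the fixed cost delays the loss.

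**Corollary 2.** *Let $\Sigma_{ij}=\rho^{|i-j|}$ with $0<|\rho|<1$ fixed, and let $k=n-1$ be the true number of edges. Suppose that $m/\log n\to\infty$ and $m^2/(2n)\to\alpha\in[0,1)$. Set $\lambda=(1-\rho^2)^{\gamma m}$ with $\gamma>0$ fixed. The fraction of true edges selected tends in probability to one if $\gamma<2/(1-\alpha)$, and to zero if $\gamma>2/(1-\alpha)$.*

**Proof.** All weights equal $w=-\log(1-\rho^2)$, and $\tau=\gamma w/2$. For $\alpha=0$, apply Theorem 3(ii). For $\alpha>0$, we have $\Gamma/n\to\min(w,\tau)-(1-\alpha)\tau$. This limit is positive if $\tau<w/(1-\alpha)$, and Theorem 3(i) applies. It is negative if $\tau>w/(1-\alpha)$. In that case $\tau>w$, and Theorem 3(ii) applies. □

## 6. Conclusions

When the ℓ₀-constrained likelihood is unbounded, the ridge parameter sets a price of $\log(1/\lambda)/(2m)$ on each edge, after a fixed cost of $m^2/2$ edges. A polynomially small $\lambda\le n^{-2}$ preserves almost all true edges of nonnegligible size. A sufficiently small exponential value moves the budget onto a vanishing fraction of the variables, even when the budget equals the true number of edges.

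These results concern global minimizers of (2). They do not determine which stationary point a warm-started local method reaches. The error term in Theorem 2 also has no explicit rate, so the thresholds are asymptotic statements.
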